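# Limits of calibrated admission for ride-hailing with time-varying demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ride-hailing operator with $C$ vehicles accepts or rejects each request on arrival, and vehicles move only with passengers. Mo et al. (2026) show that the best common threshold on a mean-demand plan can lose revenue in proportion to fleet size. We determine how much any tractable rule can guarantee. Our lower bounds hold with a known demand distribution, independent requests, and equal fares and durations. The numbers of regions and demand periods are part of the input, whose length is $N$. Under Bernoulli demand, approximating optimal revenue, or the opportunity cost of one dispatch, within a factor $C^{1-\varepsilon}$ is PSPACE-hard for every $\varepsilon>0$. Unless PSPACE = MA, no polynomial-time rule guarantees a fraction $C^{\varepsilon-1}$ of optimal revenue, even with polynomially many parameters tuned perfectly to each market. In the same model, operating only the best $m$ vehicles earns a fraction $m/C$ in time $N^{O(m)}$. Under the randomized exponential time hypothesis, this exponent is optimal up to a constant factor, so the best polynomial-time guarantee is $\Theta(1/C)$. Under time-varying Poisson demand, the factor $C^{1-\varepsilon}$ is PSPACE-hard under quasi-polynomial reductions. A factor $N^c$, for some $c>0$, is PSPACE-hard under polynomial reductions.

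## 1. Introduction

An operator who accepts a ride collects a fare and also decides where a vehicle will be next. When vehicles cannot relocate empty, they depend on later passengers to reach valuable locations. Two vehicles may then depend on the same passenger, so the cost of dispatching one depends on the position of the other.

Consider a hub where every vehicle present in the evening earns \$500. In the afternoon, a passenger offers \$4 for a ride from the hub to a suburb. A direct ride back appears with probability 0.9. Otherwise, the vehicle can take a passenger to a station, from which exactly one passenger travels to the hub. Ignore the fares of these return rides. A vehicle on its own always returns, so the operator should accept. Now suppose a second vehicle is in another suburb, with an independent direct ride of the same probability and the same station as its fallback. Both vehicles need the station's passenger with probability 0.01. The dispatch now costs \$5 in expectation, and the operator should reject.

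In general, the opportunity cost of a request is the optimal future revenue after rejection minus that after acceptance. Practical policies estimate it from a mean-demand plan, sampled futures, or a learned value function. Mo et al. (2026) correct a mean-demand estimate with one threshold, selected on validation days. They show that this can be optimal on a single route and can lose revenue in proportion to fleet size at a shared hub. In their hub example, a separate threshold for each origin removes the loss. One might therefore hope that a richer plan or more calibrated parameters would suffice on every network.

We ask three questions. Can opportunity costs be estimated efficiently, even roughly? Can offline calibration make up for limited computation during operations? What is the best revenue guarantee for a given computation time?

The paper makes three contributions. Throughout, $C$ is the fleet size and $N$ is the input length.

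1. **The approximation threshold.** Suppose potential requests appear independently with known probabilities. Operating one vehicle and parking the rest earns a fraction $1/C$ of optimal revenue. We show that approximation within $C^{1-\varepsilon}$ is PSPACE-hard (Theorem 1). Under the randomized exponential time hypothesis, guaranteeing a fraction $m/C$ takes time $N^{\Theta(m)}$ (Theorem 3).

2. **Hardness under Poisson demand.** In the time-varying Poisson model of Mo et al., the factor $C^{1-\varepsilon}$ remains hard under quasi-polynomial reductions. A factor $N^c$ is hard under polynomial reductions (Theorem 2).

3. **Consequences for calibration.** The opportunity cost of a single request is also hard to approximate (Corollary 1). Unless PSPACE = MA, unlimited data and training time do not overcome the polynomial-reduction bounds, because no polynomial-time rule with a short parameter vector is good in every market (Corollary 2).

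These are worst-case results for markets with many more regions than vehicles. They do not conflict with large-fleet guarantees on a fixed network.

## 2. Literature review

Our work draws on two streams: control of relocating vehicles and the complexity of optimal online policies.

### 2.1 Control of relocating vehicles

Stationary demand permits strong guarantees. With $S$ regions and instantaneous trips, Banerjee et al. (2022) obtain a fraction $C/(C+S-1)$ of optimal long-run revenue by static pricing. Elmachtoub and Shi (2026) show that static prices earn more than half of the dynamic optimum under stationary Poisson demand, for any number of regions and general travel times. Other work gives asymptotic guarantees for hub networks (Balseiro et al. 2021) and for large fleets (Chen et al. 2024, Kanoria and Qian 2024).

These results leave open whether a finite fleet on a general network admits a constant-factor guarantee when demand varies over the day. Under standard complexity assumptions, we show that it does not.

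### 2.2 Complexity of optimal online policies

Papadimitriou et al. (2021) study a matching model of ride-hailing in which each taxi serves at most one passenger. They prove PSPACE-hardness of approximation within a constant close to one, and give a 0.51-approximation. Braverman et al. (2024) improve the guarantee and extend the hardness to unweighted matching. Teng and Yang (2026) study hardness under identically distributed and random-order arrivals. Constant-factor policies exist in all of these models.

More expressive models have stronger lower bounds. Papadimitriou and Tsitsiklis (1999) prove intractability of exact control for multiclass queueing networks and restless bandits. Allender et al. (2002) use interactive proofs to rule out compact approximate policies for factored Markov decision processes, under a complexity assumption. Corollary 2 is a conclusion of that kind for ride-hailing.

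### 2.3 Differences from key references

Mo et al. (2026) bound the loss of one policy family. We treat all polynomial-time rules. Relative to Papadimitriou et al. (2021), we allow a vehicle to be reused at its destination, and the hardness factor grows from a constant to nearly the fleet size. To our knowledge, no superconstant hardness factor was known for this admission problem.

A factored decision process can perform a computation in its transition function. Our vehicles are identical, and they interact only by competing for a passenger. The main task is to make such a fleet verify a proof.

We borrow the interactive proof of Shamir (1992) and Shen (1992). Representing inconsistent answers as conflicts follows Feige et al. (1996), and our covering families play the role of dispersers in Zuckerman (2007). Series–parallel amplification goes back to Moore and Shannon (1956). Passing from hardness of values to hardness of policies by simulation follows Papadimitriou et al. (2021).

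## 3. Problem description

### 3.1 Vehicles and admission

We use the model of Mo et al. (2026). There are $C$ identical vehicles with given initial regions and a finite operating day. A request type specifies an origin, a destination, a nonnegative fare, and a duration. A request can be accepted only on arrival, only if a vehicle is idle at its origin, and only if the ride ends within the day. That vehicle becomes idle at the destination when the ride ends. Rejected requests leave, and vehicles never move empty. A *unit instance* has all fares and durations equal to one.

### 3.2 Demand and objective

The operator knows the demand distribution and observes all requests as they arrive. Decisions do not affect arrivals. We consider two models.

- **Bernoulli demand.** Each request on a finite list has a known time, type, and probability of appearing. Requests appear independently.
- **Poisson demand.** Types arrive as independent Poisson processes with piecewise constant rates, as in Assumption 1 of Mo et al. (2026).

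The input lists regions, vehicles, and potential requests or rate intervals explicitly, with rational data. Its length is $N$. Let $V^*$ be the supremum of expected revenue over nonanticipating policies. This benchmark has unlimited computation but no knowledge of future arrivals.

### 3.3 Calibrated rules

A *rule* is a randomized online algorithm that receives the instance and a parameter string of length polynomial in $N$. It makes each decision in time polynomial in $N$ and the number of requests observed, and it reads arrival times to polynomially many bits. Its *calibrated revenue* on an instance is its expected revenue under the best parameter string for that instance. We place no limit on the effort needed to find this string.

The threshold policy of Mo et al., on a planning grid of polynomial size, is a rule. So are variants with a threshold for every route and period, lookahead with polynomially many samples, and neural policies of polynomial size.

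## 4. Construction of hard markets

We build markets in which many vehicles can earn a bonus only if their locations jointly describe a successful play of a game. Inconsistent locations create the risk of stranding seen in Section 1. This risk is small in any one play, but it becomes decisive when the game is repeated.

### 4.1 Request networks

A *request network* is a directed graph with arcs $e_1,\ldots,e_{N_a}$, ordered so that the incoming arcs of every node precede its outgoing arcs. It defines a unit instance. Nodes are regions, requests along $e_t$ arrive only during $[2t,2t+1)$, and the day ends at $2N_a+2$. Each ride therefore ends before the next arc opens, and request counts on different arcs are independent.

An arc with no request is *empty*. A vehicle that remains at a node with no later outgoing arc is *stranded*.

We mainly use three kinds of arcs. The integers $M$, $k$, and $q$ are specified below.

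| Arc | Bernoulli demand | Poisson mean |
|---|---|---|
| Wide | $C$ sure requests | $34CN_a$ |
| Lane | one request with probability $1-1/(32M)$ | $\lceil\ln(32M)\rceil$ |
| Coin | one request with probability $k/q$ | $k/q$ |

In both models, a lane arc is empty with a probability $p$ satisfying
$$\frac1{100M}\le p\le\frac1{32M}. \tag{1}$$
A coin arc is nonempty with probability at most $k/q$. Any $q$ coin arcs are all empty with probability at most $e^{-k}$.

Let $\mathcal W$ be the event that every wide arc carries at least $C$ requests. For a Poisson wide arc with count $K$,
$$\mathbb P(K<C)\le 2^C\,\mathbb E[2^{-K}]=2^Ce^{-17CN_a}\le \frac1{16CN_a}.$$
Hence $\mathbb P(\mathcal W)\ge1-1/(16C)$ in both models. The event $\mathcal W$ is independent of all other arcs.

### 4.2 Games with pairwise constraints

A *game* has variables $x_1,\ldots,x_n$, where $n\ge2$, with domains of size at most $D$. Some variables may be *chance variables*, and these share a domain of size $q$. Each pair of variables has a list of forbidden pairs of values. An assignment is *valid* if it contains no forbidden pair.

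- The game is *winning* if a player can choose each non-chance variable as a function of the earlier variables so that the assignment is valid for all values of the chance variables.
- The game is *losing* if there are sets $B_i(x_1,\ldots,x_{i-1})$, each with at most $n$ values, such that every valid assignment has $x_i\in B_i(x_1,\ldots,x_{i-1})$ for some chance variable $i$.

In particular, a game without chance variables is losing exactly when it has no valid assignment.

Deciding whether a quantified Boolean formula $\Phi$ is true is PSPACE-complete. The next lemma restates the Shamir–Shen protocol for this problem.

**Lemma 1 (From formulas to games).** *From $\Phi$ one can compute in polynomial time an integer $n$, with $|\Phi|\le n\le|\Phi|^{O(1)}$, that has the following property. For every prime $q$, one can construct in time polynomial in $n$ and $q$ a game with $n$ variables, chance domain $\mathbb F_q$, and $D=q^2$. The game is winning if $\Phi$ is true and losing if $\Phi$ is false.*

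*Proof.* See Section EC.1 of the e-companion. □

### 4.3 A module that checks the game

A vehicle can store the value of one variable in its location. The operator may withdraw any vehicle, so each variable must be stored several times.

We use $k$ parallel *slots*. A family $\mathcal H$ of maps from the slots to $\{1,\ldots,n\}$ is *$\mu$-covering* if every set of $\mu$ slots is mapped onto $\{1,\ldots,n\}$ by some $h\in\mathcal H$. Fix such a family and set $M=nk^3D^2|\mathcal H|$. If the game has chance variables, we require
$$q\ge4n^2k^3|\mathcal H|,\qquad e^k\ge16nk|\mathcal H|. \tag{2}$$

The *module* is built by adding arcs in chronological order. At each point, a slot has a set of *current nodes*. This set is either one blank node or, for a single variable $i$, one node labeled $(i,\sigma)$ for every value $\sigma$. The module begins with wide arcs from its entry to $k$ blank nodes, one per slot.

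Two labeled nodes *conflict* if they give different values to the same variable or a forbidden pair of values to two variables. A *test* of conflicting current nodes $u,v$ adds lane arcs $u\to u'$ and $v\to v'$. It then adds wide arcs from $u$ and $v$ to one new node, called a *side exit*. The new nodes $u',v'$ replace $u,v$ and keep their labels.

The module has one *round* for each pair $(j,h)$ of a slot and a map in $\mathcal H$. The round has stages $i=1,\ldots,n$, each with four steps.

1. If $i$ is a chance variable, add coin arcs from the blank node of slot $j$ to $q$ new current nodes labeled $(i,\sigma)$. Then add a wide arc from that blank node to a new side exit.
2. For each slot $j'\ne j$ with $h(j')=i$, add wide arcs from its blank node to new current nodes labeled $(i,\sigma)$, one per value.
3. Test every conflicting pair of current nodes, one pair after another. This includes pairs in the same slot.
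4. If $i$ is a chance variable, add wide arcs from the current nodes of slot $j$ to a new blank node.

After stage $n$, wide arcs lead from the current nodes of each slot to a new blank node for that slot. The blank nodes after the last round are the *finish nodes*. The module has at most $M$ tests and at most $2M$ side exits. A vehicle cannot change slots inside it.

A *collision* occurs if, at some test, both nodes are occupied when the test begins and both lane arcs are empty. Each vehicle at those nodes must then go to their common side exit or be stranded.

**Proposition 1 (Finishing and collisions).** *The following statements hold conditionally on any history before the module.*

*(a) Suppose the game is winning and at most $k$ vehicles are at the entry. Given $\mathcal W$, some policy brings these vehicles to distinct finish nodes and side exits. The expected number at side exits is at most $1/8$.*

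*(b) Suppose the game is losing. For any policy and any number of vehicles, the number $X$ of finish nodes reached satisfies*
$$\mathbb E[X]\le\mu+\frac14+\frac{k}{p^2}\,\mathbb P(\text{collision}).$$

*Proof.* See Section EC.2 of the e-companion. □

Among any $\mu+1$ finishing slots, there is a round in which one draws the chance variables and the others store the whole assignment. Withdrawing vehicles therefore does not let the operator avoid the check.

### 4.4 Gates and repeated modules

We next make side exits safe for one vehicle and costly for two. An *$\eta$-gate* is a request network with an entry, a pass node, and a random capacity $K$ determined by its non-wide arcs. It must satisfy three conditions:

- At most $K$ vehicles can reach the pass node.
- Given $\mathcal W$, a single vehicle that accepts every feasible request reaches the pass node whenever $K\ge1$.
- $\mathbb P(K\ne1)\le\eta$.

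Under Bernoulli demand, one sure request is a gate. A single Poisson arc cannot serve this purpose, since its count equals one with probability at most $1/e$. A network of Poisson arcs can.

**Proposition 2 (Unit capacity from Poisson demand).** *For rational $\eta\in(0,1/2)$, a Poisson $\eta$-gate can be constructed with $2^{O(\log^2(1/\eta))}$ arcs, in time polynomial in this bound and the length of $\eta$.*

*Proof.* See Section EC.3 of the e-companion. □

With a gate after every side exit, a collision almost always strands a vehicle. The fleet can afford only about $C$ collisions, however often the module is repeated.

**Proposition 3 (Revenue gap).** *Take a game and a module as above with $k=C$. In either demand model, one can construct a unit instance with all vehicles initially in one region, and an integer $W$, such that no vehicle can serve more than $W$ rides and*
$$V^*\ge(C-\tfrac12)W\ \text{ if the game is winning},\qquad V^*\le(\mu+1)W\ \text{ if it is losing}.$$
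*The construction takes time $M^{O(1)}$ for Bernoulli demand and $2^{O(\log^2M)}$ for Poisson demand.*

*Proof.* See Section EC.4 of the e-companion. □

## 5. Calibration and the limits of revenue guarantees

### 5.1 Approximating optimal revenue

We first record the guarantee obtained by using part of the fleet.

**Lemma 2 (Revenue of a subfleet).** *For $1\le m\le C$, some set of $m$ vehicles has optimal revenue at least $(m/C)V^*$ when operated alone.*

*Proof.* Take any policy and credit each fare to the vehicle that earns it. The $m$ vehicles with the largest expected credits earn at least a fraction $m/C$ of the total. They can serve the same rides alone by simulating the other vehicles, because arrivals do not depend on decisions. Take the supremum over policies, noting that there are finitely many subfleets. □

The best single vehicle thus approximates $V^*$ within a factor $C$. The next result shows that this factor is nearly optimal.

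**Theorem 1 (Bernoulli demand).** *Fix $\varepsilon\in(0,1)$. In polynomial time, a quantified Boolean formula $\Phi$ can be mapped to an integer $W$ and a unit instance with Bernoulli demand. All vehicles start in one region, no vehicle can serve more than $W$ rides, and*
$$V^*\ge(C-\tfrac12)W\ \text{ if }\Phi\text{ is true},\qquad V^*\le C^{\varepsilon}W\ \text{ if }\Phi\text{ is false}. \tag{3}$$
*The fleet size can be taken larger than any given constant. Consequently, approximating $V^*$ within a factor $C^{1-\varepsilon}$ is PSPACE-hard for every $\varepsilon\in(0,1)$.*

*Proof.* See Section EC.5 of the e-companion. □

In the first case of (3), nearly every vehicle earns nearly the most that a vehicle can earn. In the second, the whole fleet earns at most what $C^\varepsilon$ such vehicles would earn.

**Theorem 2 (Poisson demand).**

*(a) Theorem 1 holds for Poisson demand with a reduction that takes time $2^{O(\log^2|\Phi|)}$.*

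*(b) There is a constant $c>0$ and a polynomial-time map from $\Phi$ to a unit instance with Poisson demand and an integer $U\ge1$, such that $V^*\ge4N^cU$ if $\Phi$ is true and $V^*\le U$ if $\Phi$ is false. Hence approximating $V^*$ within a factor $N^c$ is PSPACE-hard.*

*Proof.* See Sections EC.5 and EC.6 of the e-companion. □

Part (b) does not use gates. Each vehicle's location also records a level that follows a nearly fair random walk. Collisions push levels down, and a vehicle at level zero stops earning. Over a long day, this drift outweighs the fluctuations of the walk.

### 5.2 Opportunity costs and calibrated rules

**Corollary 1 (Opportunity cost of one dispatch).** *Fix $\varepsilon\in(0,1)$. Under Bernoulli demand, given a feasible request and a number $W$, it is PSPACE-hard to distinguish an opportunity cost of at least $W/2$ from one in $[0,C^{\varepsilon-1}W]$. The same holds for Poisson demand under quasi-polynomial reductions.*

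*Proof.* In the instances of Theorems 1 and 2(a), consider a request at time zero from the initial region to a new region with no demand. Its opportunity cost is $V^*_C-V^*_{C-1}\ge0$, where the subscript is the number of vehicles in the initial region. If $\Phi$ is true, this is at least $(C-\frac12)W-(C-1)W=W/2$. If $\Phi$ is false, Lemma 2 bounds it by $V_C^*/C\le C^{\varepsilon-1}W$. □

Hardness of computation alone would leave room for calibration, since a good policy might be hard to find but easy to run. The next result excludes this possibility. The class MA consists of problems with short proofs that can be checked in randomized polynomial time. The equality PSPACE = MA would collapse the polynomial hierarchy.

**Corollary 2 (Limits of calibration).** *Suppose $\mathrm{PSPACE}\ne\mathrm{MA}$, and fix any rule.*

*(a) For every $\varepsilon\in(0,1)$, its calibrated revenue is below $C^{\varepsilon-1}V^*$ on some unit instance with Bernoulli demand.*

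*(b) Its calibrated revenue is below $N^{-c}V^*$ on some unit instance with Poisson demand, where $c$ is the constant in Theorem 2.*

*Proof.* See Section EC.7 of the e-companion. □

The proof uses validation itself. Replaying a rule on simulated days certifies its revenue, so a good parameter string would be a short proof that $\Phi$ is true.

### 5.3 Revenue and computation time

The randomized exponential time hypothesis implies that, for some $\delta>0$, no bounded-error algorithm decides 3-colorability of $v$-vertex graphs in time $O(2^{\delta v})$. This follows from the reductions of Impagliazzo et al. (2001). We use only this consequence.

**Theorem 3 (Optimal tradeoff).** *Consider Bernoulli demand.*

*(a) For $1\le m\le C$, a policy earning at least $(m/C)V^*$ can be computed and run in time $N^{O(m)}$.*

*(b) Under the randomized exponential time hypothesis, there are constants $c'>0$ and $m_0$ with the following property. For all fixed $C\ge m\ge m_0$, no randomized online algorithm with total running time $O(N^{c'm})$ earns $(m/C)V^*$ on every unit instance with $C$ vehicles.*

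*Proof.* See Section EC.8 of the e-companion. □

Under this hypothesis, an algorithm with running time $O(N^d)$ cannot guarantee $m/C$ for $m=\max\{m_0,\lceil d/c'\rceil\}$ and any $C\ge m$. The best polynomial-time guarantee is therefore $\Theta(1/C)$. At the other extreme, guaranteeing any fixed percentage of optimal revenue requires time $N^{\Omega(C)}$. Exact dynamic programming has an exponent of the same order.

## 6. Conclusion and Discussion

The loss of a common threshold found by Mo et al. (2026) reflects a difficulty of the admission problem itself. Under Bernoulli demand and the stated complexity assumptions, efficient algorithms improve on the single-vehicle guarantee by at most a constant factor. Perfect calibration cannot improve on it by any fixed power of the fleet size. Under time-varying Poisson demand, the worst-case loss is still a polynomial factor, whereas stationary demand permits a constant long-run guarantee.

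The hard markets have many regions and demand periods, and their vehicles cannot move empty. The results do not predict poor performance in any particular city. They show that a general guarantee needs more than independent arrivals, accurate forecasts, and bounded fares. It needs a further restriction on the market, such as a way for stranded vehicles to return to service. Whether the factor $C^{1-\varepsilon}$ is hard for Poisson demand under polynomial reductions remains open.

---

# Electronic Companion

## EC.1. Proof of Lemma 1

We recall the protocol of Shen (1992). Assume $\Phi$ is in prenex form with a 3-CNF matrix of $\kappa$ clauses. Represent a negated variable $y$ by $1-y$, a clause with literals $l_1,l_2,l_3$ by $1-\prod_j(1-l_j)$, and the matrix by the product $f$ of its clauses. Define three operators on polynomials:
$$\forall_yf=f|_{y=0}\,f|_{y=1},\qquad \exists_yf=1-(1-f|_{y=0})(1-f|_{y=1}),\qquad \mathsf L_yf=(1-y)f|_{y=0}+yf|_{y=1}.$$
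Apply the quantifiers from the inside out. After each one, apply $\mathsf L_y$ to every remaining variable. This gives a polynomially long sequence $f_R=f,f_{R-1},\ldots,f_0$, with degree at most $d=6\kappa$ in each variable. Over any field, $f_0=1$ if $\Phi$ is true and $f_0=0$ otherwise.

The protocol starts with the claim $f_0=1$. At step $t$, the verifier holds a claimed value of $f_{t-1}$ at the current point. Let $g_t^*$ be $f_t$ as a polynomial in the variable of the operator that produces $f_{t-1}$, with the other variables at their current values. The prover sends the coefficients of a polynomial $g_t$ of degree at most $d$. The verifier checks that applying the operator to $g_t$ gives the claimed value. It then sets the variable to a challenge $c_t\in\mathbb F_q$ and takes $g_t(c_t)$ as the next claim. The last claim is checked by evaluating $f$.

If $\Phi$ is true, sending $g_t=g_t^*$ passes all checks for all challenges. If $\Phi$ is false, an accepted transcript begins with a false claim and ends with a true one. At a step where the claim changes from false to true, $g_t\ne g_t^*$ and $g_t(c_t)=g_t^*(c_t)$. Thus $c_t$ is one of at most $d$ roots of a nonzero polynomial determined by the earlier transcript.

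Take the transcript entries, in order, as game variables, with the challenges as chance variables. The checks are equations evaluated by a polynomial-size arithmetic circuit with constants $0,\pm1$. This circuit does not depend on $q$. For each of its operations, append a variable in $\mathbb F_q^2$ that gives the two inputs. Require each input to equal the appropriate constant, transcript entry, or output of an earlier operation, and require the checks to hold.

Each condition involves at most two variables and can be written as a list of forbidden pairs. Valid assignments correspond exactly to accepted transcripts. Add unconstrained variables so that $n\ge\max\{d,|\Phi|\}$. For the challenge $c_t$, let the set $B_i$ consist of the roots of $g_t-g_t^*$ if this polynomial is nonzero, and let it be empty otherwise. □

## EC.2. Proof of Proposition 1

**Part (a).** Send the vehicles to distinct slots. In each round $(j,h)$, generate one assignment $x$ as follows. Choose non-chance variables by the winning strategy. At a chance stage, the vehicle in slot $j$ accepts the first coin request, whose destination determines $x_i$. If there is no such vehicle or request, choose $x_i$ arbitrarily. In step 2, send the vehicles concerned to their nodes labeled $(i,x_i)$. A vehicle takes a side exit only when its lane arc is empty or all its coin arcs are empty. Given $\mathcal W$, all the required wide arcs are available.

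The assignment $x$ is valid, and every occupied labeled node agrees with it. Hence no test has both nodes occupied, and each side exit receives at most one vehicle. The number of vehicles at side exits is at most the number of empty lane arcs plus the number of chance stages without a coin request. By (1) and (2), these numbers have expectations at most $2Mp\le1/16$ and $1/16$, respectively.

**Part (b).** Call the module *exposed* if some test begins with both nodes occupied. Whether a given test is the first such test is determined before its lane arcs open. Both arcs are then empty with probability $p^2$. Therefore
$$\mathbb P(\text{collision})\ge p^2\,\mathbb P(\text{exposed}). \tag{EC.1}$$

Within a round, say that variable $i$ has *recorded value* $\sigma$ if at least one vehicle completes step 3 of stage $i$ with a label for variable $i$, and all such vehicles have label $(i,\sigma)$. Call a chance stage $i$ *lucky* if the earlier variables of its round have recorded values $x_1,\ldots,x_{i-1}$ and a coin arc to some value in $B_i(x_1,\ldots,x_{i-1})$ is nonempty.

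The recorded values are determined before these coin arcs open. A stage is thus lucky with probability at most $nk/q$. There are at most $nk|\mathcal H|$ chance stages, so (2) gives
$$\mathbb P(\text{some stage is lucky})\le\frac1{4k}. \tag{EC.2}$$

Suppose the module is not exposed and $X\ge\mu+1$. We show that some stage is lucky. Choose one finishing vehicle in each of $\mu+1$ slots. Let $j$ be one of these slots, and choose $h\in\mathcal H$ mapping the other $\mu$ slots onto $\{1,\ldots,n\}$. In round $(j,h)$, for each $i$, one of the chosen vehicles holds a label $(i,x_i)$ from stage $i$ to the end of the round.

Two vehicles cannot both complete step 3 of a stage with conflicting labels, since both would have been present when the test of their nodes began. It follows that $x_i$ is the recorded value of variable $i$ and that $x$ is valid. Because the game is losing, $x_i\in B_i(x_1,\ldots,x_{i-1})$ for some chance variable $i$. The chosen vehicle in slot $j$ also completes step 3 of stage $i$, so its label is $(i,x_i)$. It obtained this label along a coin arc. Hence the stage is lucky.

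Since $X\le k$ always,
$$X\le\mu+k\,\mathbf 1\{\text{exposed}\}+k\,\mathbf 1\{\text{some stage is lucky}\}.$$
Take expectations and apply (EC.1) and (EC.2). □

## EC.3. Proof of Proposition 2

We build networks with an entry, a pass node, a fail node, and a capacity $K$.

- The *basic network* has an arc of Poisson mean 4 from entry to pass, followed by a wide arc from entry to fail. Its capacity is the count on the first arc.
- A *series composition* identifies the pass node of each copy with the entry of the next and merges all fail nodes. Its capacity is the minimum of the copies' capacities.
- A *parallel composition* of two copies identifies the fail node of the first with the entry of the second and merges their pass nodes. Its capacity is the sum of the two capacities.

Arcs are ordered copy by copy. By induction, at most $K$ vehicles can pass. Also by induction, given $\mathcal W$, a single vehicle accepting every feasible request reaches the pass node if $K\ge1$ and the fail node otherwise. It remains to control the distribution of $K$.

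Define
$$a=\mathbb P(K=0),\quad b=\mathbb P(K\le1),\quad \alpha=-\ln(1-a),\quad\beta=-\ln(1-b),\quad Q=\beta/\alpha.$$
A series of $r$ copies multiplies both $\alpha$ and $\beta$ by $r$, so it preserves $Q$. Call a network *tuned* if $1/32\le\beta\le1/8$ and $Q\ge4$. The basic network has $a=e^{-4}$ and $b=5e^{-4}$. It is tuned, with $\beta\approx0.096$ and $Q\approx5.2$.

**Increasing $Q$.** A tuned network satisfies
$$\tfrac{15}{16}\alpha\le a\le\alpha\le\tfrac1{32},\qquad\tfrac{15}{16}\beta\le b\le\beta.$$
Two copies in parallel have $a'=a^2$ and $b'=2ab-a^2$. Thus
$$\frac{b'}{a'}=\frac{2b}{a}-1\ge\frac{15}8Q-1\ge\frac{13}8Q.$$
Since $\beta'\ge b'$ and $\alpha'\le a'/(1-a')$, we obtain $Q'\ge(1-2^{-10})\frac{13}{8}Q\ge\frac32Q$. The bounds $ab\le b'\le2ab$ also give
$$\frac1{1200Q}\le\beta'\le\frac1{100}.$$
There is therefore an integer $r\le150Q$ with $1/32\le r\beta'\le1/8$. Placing $r$ copies of the parallel network in series gives a tuned network. This step multiplies $Q$ by at least $3/2$ and the number of arcs by at most $300Q$.

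**The gate.** Let $r_*=\lceil32\ln(2/\eta)\rceil$ and $Q_*=r_*/(4\eta)$. Repeat the step until $Q\ge Q_*$, and place $r_*$ copies of the result in series. The final capacity satisfies
$$\mathbb P(K=0)\le r_*\alpha\le\frac{r_*}{8Q_*}=\frac\eta2,\qquad \mathbb P(K\ge2)=e^{-r_*\beta}\le\frac\eta2.$$
There are $O(\log Q_*)$ steps, and each starts with $Q<Q_*$. The number of arcs is at most $2r_*(300Q_*)^{O(\log Q_*)}=2^{O(\log^2(1/\eta))}$.

**Precision.** Given an estimate $\tilde\beta$ within a factor 1.1 of $\beta'$, the choice $r=\lceil1/(16\tilde\beta)\rceil$ is valid. We may stop when an equally accurate estimate of $Q$ exceeds $2Q_*$, which changes only constants. Each step multiplies absolute errors in $(a,b)$ by $O(Q_*)$, and all probabilities used are at least inverse polynomial in $Q_*$. Hence $O(\log^2Q_*)$ bits of precision suffice. □

## EC.4. Proof of Proposition 3

Set
$$T=8C^2(100M)^2,\qquad \eta=\frac1{16CT(2M+C)}.$$
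The network has depots $1,\ldots,T+1$, and all vehicles start at depot 1. Epoch $t$ begins with a module whose entry is depot $t$. After the module, every side exit and every finish node is the entry of its own $\eta$-gate.

The gate of a side exit leads from its pass node to depot $t+1$ by one wide arc. The gate of a finish node leads there by a *bonus path* of $L$ wide arcs. A *bonus* is an entry of a vehicle into a bonus path.

Let $A$ be the number of arcs in an epoch outside the bonus paths. Set $L=4CA$ and $W=(L+A)T$. A vehicle uses each arc at most once and at most one bonus path per epoch, so it serves at most $W$ rides.

There are at most $T(2M+C)$ gates. With probability at least $1-1/(16C)$, they all have capacity one. The time bounds follow from Proposition 2, because $T$, $1/\eta$, and the module size are polynomial in $M$.

**Winning game.** Condition on $\mathcal W$ and on all gates having capacity one. This event has probability at least $1-1/(8C)$ and is independent of the lane and coin arcs. Use the policy of Proposition 1(a) in every epoch. Each gate receives at most one vehicle, so all $C$ vehicles reach the next depot. The expected number of completed bonus paths per epoch is at least $C-1/8$. Hence
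$$V^*\ge\Bigl(1-\frac1{8C}\Bigr)\Bigl(C-\frac18\Bigr)LT\ge\Bigl(C-\frac14\Bigr)LT\ge\Bigl(C-\frac12\Bigr)W.$$
The last inequality uses $L/4=CA$.

**Losing game.** Fix any policy. If epoch $t$ has a collision, consider its first one. The gate at that side exit opens later and has capacity one with conditional probability at least $1/2$. In that case, some vehicle that reached depot $t$ never reaches depot $t+1$. This can happen in at most $C$ epochs, so
$$\sum_{t=1}^T\mathbb P(\text{collision in epoch }t)\le2C.$$

If all gates have capacity one, the total number of bonuses is at most the total number of finish nodes reached. Otherwise it is at most $CT$. By Proposition 1(b) and (1), the expected number of bonuses is at most
$$T\Bigl(\mu+\frac14\Bigr)+\frac{2C^2}{p^2}+\frac T{16}\le T\Bigl(\mu+\frac34\Bigr).$$
Each bonus earns at most $L$, and the other rides earn at most $CAT=LT/4$ in total. Therefore $V^*\le(\mu+1)LT\le(\mu+1)W$. □

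## EC.5. Proofs of Theorems 1 and 2(a)

**Lemma EC.1 (A small covering family).** *For a prime $k\ge n$, the $k^2$ maps*
$$h_{a,b}(j)=1+\bigl(((aj+b)\bmod k)\bmod n\bigr),\qquad a,b\in\{0,\ldots,k-1\},$$
*form a $2n^2$-covering family on the slots $j\in\{0,\ldots,k-1\}$.*

*Proof.* Fix $2n^2$ slots and draw $(a,b)$ uniformly. The residues $(aj+b)\bmod k$ are uniform and pairwise independent. A given slot is mapped to a given $i$ with probability $\rho\ge\lfloor k/n\rfloor/k\ge1/(2n)$. By Chebyshev's inequality, none of the fixed slots is mapped to $i$ with probability at most $(1-\rho)/(2n^2\rho)<1/n$. A union bound over $i$ shows that some map is onto. □

For this family, (2) holds whenever $k\ge\max\{n,20\}$ and $q\ge4n^2k^5$.

Given $\Phi$, take $n$ from Lemma 1. Let $C=k$ be the least prime that is at least 20, exceeds the prescribed constant, and satisfies $C^\varepsilon\ge2n^2+1$. Let $q$ be the least prime with $q\ge4n^2C^5$. By Bertrand's postulate, $C$, $q$, and $M$ are polynomial in $|\Phi|$.

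Proposition 3 with $\mu=2n^2$ gives (3) in both demand models, with the stated running times. Applying (3) with $\varepsilon/2$ and a sufficiently large fleet gives a ratio above $C^{1-\varepsilon}$ between the two cases. □

## EC.6. Proof of Theorem 2(b)

### EC.6.1. The market

Take $n$ from Lemma 1 and set $\mu=2n^2$. Let $k$ be the least prime with $k\ge128n(\mu+1)$, and let $q$ be the least prime with $q\ge4n^2k^5$. Use the game of Lemma 1 and the family of Lemma EC.1. Set
$$\ell=512k^2(100M)^2,\qquad T=(\ell/16)^2,\qquad g=\lfloor k/4\rfloor,\qquad C=g\ell.$$
Choose a rational $\lambda\in[\ln2-1/T,\ \ln2]$ with $O(\log T)$ bits.

There is a depot $(s,t)$ for each *level* $s\in\{0,\ldots,\ell+1\}$ and each $t\in\{1,\ldots,T+1\}$. Initially, $g$ vehicles are at each depot $(s,1)$ with $1\le s\le\ell$. All arcs of epoch $t$ precede those of epoch $t+1$. For each $1\le s\le\ell$ and $t\le T$, add the following arcs in order.

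1. Wide arcs lead from depot $(s,t)$ to $C$ new *waiting nodes*.
2. A module with $k$ slots has depot $(s,t)$ as its entry.
3. From each finish node, an arc of Poisson mean 1 leads to the start of its own bonus path of $L$ wide arcs. A later wide arc leads from the finish node directly to the end of that path.
4. Each waiting node, side exit, and end of a bonus path is a *step node*. It has an *up arc* of Poisson mean $\lambda$ to depot $(s+1,t+1)$, followed by a wide arc to depot $(s-1,t+1)$.

Let $A$ be the number of arcs in an epoch outside the bonus paths. Set $L=CA$ and $U=(\mu+1)\ell TL$.

The construction takes time polynomial in $n$. Hence $N\le n^{1/c}$ for an absolute constant $c>0$. It suffices to prove that $V^*\ge4nU$ for a winning game and $V^*\le U$ for a losing game.

### EC.6.2. Winning game

Condition on $\mathcal W$. If a depot holds at most $k$ vehicles, send them through its module using Proposition 1(a). Otherwise, send them to distinct waiting nodes. Enter a bonus path and take an up arc whenever possible, and use the wide alternative otherwise.

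In each epoch, the moving vehicles reach distinct step nodes. The choice of these nodes does not depend on that epoch's up arcs. The vehicles' levels are therefore independent random walks with steps $\pm1$, stopped at $0$ and $\ell+1$. The upward probability is $1-e^{-\lambda}\in[\frac12-\frac1T,\frac12]$. Extend these walks independently to unstopped walks on the integers.

Consider one of the $C/2$ vehicles whose initial level lies in $(\ell/4,3\ell/4]$. Its mean displacement over at most $T$ steps has absolute value at most 2. By Kolmogorov's maximal inequality, its centered walk ever moves a distance $\ell/8$ with probability at most $T/(\ell/8)^2=1/4$. Since $\ell/8+2\le\ell/4$, the vehicle stays within levels $1,\ldots,\ell$ with probability at least $3/4$.

Initially, at most $g$ walks occupy any integer. The transition kernel is translation invariant, so the expected number at any integer remains at most $g$. By independence, the expected number of other walks at the chosen vehicle's level in a given epoch is at most $g\le k/4$. By Markov's inequality, there are $k$ or more with probability at most $1/4$.

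The chosen vehicle thus enters a module in any given epoch with probability at least $1/2$. Each epoch has at least $C/4$ entrants in expectation. By Proposition 1(a), a module with $\nu\ge1$ entrants has at least $\nu-1/8\ge7\nu/8$ finishers in expectation. Each finisher receives a bonus with probability $1-1/e$. Since $\mathbb P(\mathcal W)\ge15/16$ and $g\ge32n(\mu+1)$,
$$V^*\ge\frac{15}{16}\cdot\frac C4\cdot\frac78\Bigl(1-\frac1e\Bigr)TL\ge\frac{g\ell TL}8\ge4nU.$$

### EC.6.3. Losing game

Fix any policy. Let $\Psi_t$ be the sum of the levels of the vehicles that reach a depot $(s,t)$ with $1\le s\le\ell$. All other vehicles contribute zero. Then $\Psi_t\ge0$ and $\Psi_1\le C\ell$.

Consider a vehicle counted in $\Psi_t$. Its contribution rises by at most one if it takes an up arc in epoch $t$. Otherwise, its contribution falls by at least one.

The count $K$ on an up arc has mean at most $\ln2$. Thus $\mathbb P(K\ge1)\le1/2$, and $\mathbb P(K\ge i)\le1/4$ for $i\ge2$. If $\nu\ge1$ vehicles reach a step node, their expected total change is at most
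$$2\,\mathbb E\min\{\nu,K\}-\nu\le2\Bigl(\frac12+\frac{\nu-1}4\Bigr)-\nu=-\frac{\nu-1}2.$$

A collision either strands a vehicle inside the module or brings at least two vehicles to one step node. This is determined before the up arcs following that module open. Hence the vehicles from depot $(s,t)$ have conditional expected change at most zero in all cases, and at most $-1/2$ after a collision. Summing over depots gives
$$\sum_{s=1}^{\ell}\sum_{t=1}^T\mathbb P(\text{collision in module }(s,t))\le2\Psi_1\le2C\ell.$$

The arc into each bonus path has mean one and opens after its module. Each finish node that is reached therefore yields at most one bonus in expectation. By Proposition 1(b), the expected number of bonuses is at most
$$\ell T\Bigl(\mu+\frac14\Bigr)+\frac{2kC\ell}{p^2}\le\ell T\Bigl(\mu+\frac14\Bigr)+\frac{128k^2T}{p^2}\le\ell T\Bigl(\mu+\frac12\Bigr).$$
The first inequality uses $C\le k\ell/4$ and $\ell^2=256T$. The second uses (1) and the definition of $\ell$. Rides outside bonus paths earn at most $CAT=LT\le\ell TL/2$. Hence $V^*\le U$. □

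## EC.7. Proof of Corollary 2

Suppose a rule violates part (a). Apply Theorem 1 with $\varepsilon/2$ and a fleet large enough that $C^{\varepsilon/2}\ge8$. Set $U=C^{\varepsilon/2}W$. If $\Phi$ is true, some parameter string earns at least
$$C^{\varepsilon-1}(C-\tfrac12)W\ge4U.$$
If $\Phi$ is false, every parameter string earns at most $U$. If the rule violates part (b), Theorem 2(b) gives the same two alternatives.

Use the parameter string as a proof that $\Phi$ is true. The verifier builds the instance and runs the rule on independent simulated days. It accepts if mean revenue is at least $2U$.

Daily revenue is at most $CN_a$, which is polynomial in $|\Phi|$, and $U\ge1$. By Hoeffding's inequality, polynomially many days give error at most $1/10$. The expected number of requests per day is also polynomial. A day can therefore be sampled in polynomial time, to the precision read by the rule, with exponentially small total variation error.

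Thus a PSPACE-complete problem lies in MA. Since MA is contained in PSPACE, the two classes are equal. □

## EC.8. Proof of Theorem 3

**Part (a).** For a fixed set of $m$ vehicles, a state consists of the index of the next potential request and the last request served by each vehicle, if any. This determines all locations and release times. There are at most $(N+1)^{m+1}$ states. Requests are independent, so backward induction gives an optimal policy, using rational numbers of polynomial length. Enumerate the at most $N^m$ subfleets and apply Lemma 2.

**Part (b).** Let $m\ge4$ and $n=m-2$. Given a graph with $v$ vertices, divide its vertices into $n$ blocks of size at most $\lceil v/n\rceil$. Create one variable per block, whose values are the 3-colorings of that block. Forbid a pair of values if the two blocks together contain a monochromatic edge.

This game has no chance variables, and $D\le3^{1+2v/m}$. It is winning if the graph is 3-colorable and losing otherwise.

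Let $\mathcal H$ contain all maps from $C$ slots to $\{1,\ldots,n\}$. This family is $n$-covering, and its size is constant because $C$ is fixed. Thus $M=O(D^2)$. Proposition 3 builds an instance in time $O(D^d)$, where $d$ is an absolute constant and the implied factor may depend on $C$.

Suppose an algorithm guarantees $(m/C)V^*$ in time $O(N^{c'm})$. It earns at least $(m-\frac12)W$ if the graph is 3-colorable and at most $(m-1)W$ otherwise. Revenue lies in $[0,CW]$, so $O(C^2)$ simulated days distinguish the two cases with bounded error. Enlarging $d$ if necessary to cover sampling, the total time is
$$O\bigl(D^{d(c'm+1)}\bigr)=O\bigl(3^{2d(c'+1/m)v}\bigr).$$
Choose $c'$ small and $m_0$ large enough that $2d(c'+1/m_0)\log_23\le\delta$. This contradicts the hypothesis for every $C\ge m\ge m_0$. □
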